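\documentclass[conference]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\allowdisplaybreaks

\begin{document}
\title{Hierarchical Over-the-Air Federated Learning:\\
A Corrected Bound with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theorem of Ayg\"un, Kazemi, G\"und\"uz and Duman for
hierarchical over-the-air federated learning (HOTAFL) is revisited. The
theorem is false as stated, and it remains false when the receiver is
rescaled to be unbiased. In this paper, we prove a corrected bound of the
same form, for the same algorithm and assumptions and for all system
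parameters. The proof consists of one Gaussian identity, one convexity
estimate and a telescoping sum. It does not use smoothness, a restriction
on the learning rate, or a comparison with error-free training. We recover
the original constants under explicit conditions, and give counterexamples
showing why a correction is needed in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
In federated learning (FL), mobile users (MUs) train a common model by
running stochastic gradient descent (SGD) on their own data and reporting
the updates to a parameter server (PS) \cite{mcmahan}. Over-the-air (OTA)
aggregation lets the wireless channel add these updates, and a receiver
with many antennas can use the sum even if the transmitters do not know
the channel \cite{blind}. HOTAFL, introduced by Ayg\"un \emph{et al.}
\cite{hotafl}, groups the MUs around intermediate servers (ISs), each of
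which aggregates several times before reporting to the PS.

The main theorem of \cite{hotafl} bounds the mean squared distance from
the global model to the optimum. Its proof compares the wireless update
with an error-free one. It uses six lemmas, treats signal, interference
and noise separately, and refers to \cite{blind} for the optimization
step. Later work includes an extension to wireless IS--PS links
\cite{journal} and a different hierarchical OTA algorithm
\cite{scalable}. Two sources of bias are known in single-server FL:
unequal path losses reweight the objective \cite{biased}, and noise
between local steps biases the iterates on non-quadratic losses
\cite{glasgow,mangold}. However, we know of no earlier correction or
shorter proof of the theorem in \cite{hotafl}.

That theorem cannot be proved as stated. With the receiver of
\cite{hotafl}, it has counterexamples for every cluster size of three or
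more. Even with an unbiased receiver and identical data, it has
counterexamples whenever there are at least two clusters and two local
iterations. We therefore prove a corrected theorem for the entire model,
and deduce the original inequality under additional conditions.

The proof follows the noisy iterates directly. It compares each user
iterate with the model at the start of the global iteration, where the
gradient is uncorrelated with all later channel errors. This comparison
comes from the analysis of incremental subgradient methods by Nedi\'c and
Bertsekas \cite{nedic}; see \cite[Lemma~3.1]{ram} for a stochastic
version. We also shift the iterates by accumulated errors, as in
perturbed-iterate analyses \cite{mania,stich}, and handle the channel
with a special case of the complex Gaussian moment theorem \cite{reed}.
All three steps are proved below.

Sections \ref{sec:model} and \ref{sec:hotafl} recall the learning problem
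and the algorithm. Section \ref{sec:conv} proves the corrected bound,
Section \ref{sec:counter} gives the counterexamples, and Section
\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
There are $C$ clusters, each with one IS and $M$ MUs. User $m$ of cluster
$c$ holds a dataset $\mathcal B_{m,c}$ and has a differentiable loss
$F_{m,c}$ on $\mathbb R^{2N}$. With $B=\sum_{m,c}|\mathcal B_{m,c}|$, the
function to be minimized is
\begin{equation}
F(\bt)=\sum_{m,c}\frac{|\mathcal B_{m,c}|}{B}F_{m,c}(\bt).
\end{equation}

Global iteration $t\ge0$ starts from the model $\bt_{PS}(t)$ and uses a
deterministic learning rate $\eta=\eta(t)$. It contains $I$ local
iterations, indexed by $0\le i<I$, and each of these contains $\tau$ user
iterations, indexed by $0\le j<\tau$. We omit $t$ when it is fixed. The
model of the $c$-th IS is $\bt_c^i$, with $\bt_c^0=\bt_{PS}(t)$. Its
users compute
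\begin{equation}\label{eq:sgd}
\bt_{m,c}^{i,0}=\bt_c^i,\qquad
\bt_{m,c}^{i,j+1}=\bt_{m,c}^{i,j}-\eta\,\bm g_{m,c}^{i,j},
\end{equation}
where, given the past, the stochastic gradient $\bm g_{m,c}^{i,j}$ has
mean $\nabla F_{m,c}(\bt_{m,c}^{i,j})$. They then transmit
$\bD_{m,c}^i=\bt_{m,c}^{i,\tau}-\bt_c^i$.

\section{Hierarchical Over-the-Air FL}\label{sec:hotafl}
\subsection{Local Aggregation}
Identify $\mathbb R^{2N}$ with $\mathbb C^N$. Antenna $k\in\{1,\dots,K\}$
of the $c$-th IS observes
\begin{equation}
\bm y_{c,k}^i=P_t\sum_m\bm h_{m,c,k}^i\circ\bD_{m,c}^i+\bm z_{c,k}^i ,
\end{equation}
where $P_t>0$ and $\circ$ is the entrywise product. The entries of
$\bm h_{m,c,k}^i$ are $\mathcal{CN}(0,\beta_{m,c}\sigma_h^2)$, with
path-loss coefficient $\beta_{m,c}>0$, and those of $\bm z_{c,k}^i$ are
$\mathcal{CN}(0,\sigma_z^2)$. These vectors are independent of each other
and of everything preceding the transmission. The IS sets
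$\bt_c^{i+1}=\bt_c^i+\hat\bD_c^i$, where
\begin{equation}\label{eq:receiver}
\hat\bD_c^i=\frac{1}{P_tMK\sigma_h^2\bar\beta_c}
\sum_k\Big(\sum_m\bm h_{m,c,k}^i\Big)^{*}\circ\bm y_{c,k}^i .
\end{equation}
We describe the normalization by a gain $\rho\in(0,1]$, writing
\begin{equation}
S_c=\sum_m\beta_{m,c},\quad \bar\beta_c=\frac{S_c}{\rho M},\quad
p_{m,c}=\frac{\beta_{m,c}}{S_c}.
\end{equation}
The receiver of \cite{hotafl} has $\bar\beta_c=S_c$, that is, $\rho=1/M$.
Taking $\bar\beta_c$ to be the average of the $\beta_{m,c}$ instead of
their sum gives $\rho=1$. Our analysis covers both choices.

\subsection{Global Aggregation}
The links to the PS are error-free, and
\begin{equation}\label{eq:global}
\bt_{PS}(t+1)=\frac1C\sum_c\bt_c^I .
\end{equation}

\section{Convergence Analysis}\label{sec:conv}
Let $\bt^*$ minimize $F$, let $F^*=F(\bt^*)$, and put
$D(t)=\E\|\bt_{PS}(t)-\bt^*\|^2$. For a random vector $\bm v$, write
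$\rms{\bm v}=(\E\|\bm v\|^2)^{1/2}$. The assumptions are those of
\cite{hotafl}.

\begin{assumption}\label{as:convex}
Each $F_{m,c}$ is $\mu$-strongly convex and $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:grad}
Each stochastic gradient used by the algorithm satisfies
$\E\|\bm g_{m,c}^{i,j}\|^2\le G^2$.
\end{assumption}

The expectation is over all randomness.\footnote{Requiring the bound
conditionally on almost every iterate is stronger, so our upper bounds
cover that reading too. For $\sigma_z>0$, it cannot hold beyond the first
transmission: the iterates are then unbounded, and so are the gradients
of a strongly convex loss.} Define the channel variance
\begin{equation}\label{eq:V}
V=\frac{\rho^2}{K}\Big(\eta^2\tau^2G^2
+\frac{N\sigma_z^2}{P_t^2\sigma_h^2C}\sum_c\frac1{S_c}\Big),
\end{equation}
and the reweighted loss and its mismatch
\begin{equation}
\tilde F=\frac1C\sum_{m,c}p_{m,c}F_{m,c},\qquad
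\delta=\|\nabla\tilde F(\bt^*)\| .
\end{equation}
We have $\delta=0$ if the local losses share a minimizer, or if the
datasets have equal sizes and the path losses are equal within each
cluster. The bounds of interest have the form
\begin{equation}\label{eq:form}
D(t)\le D(0)\prod_{a=0}^{t-1}X(a)
+\sum_{b=0}^{t-1}Y(b)\prod_{a=b+1}^{t-1}X(a).
\end{equation}

For $0\le\eta(t)\le\min\{1,1/(\mu\tau I)\}$, Theorem~1 of \cite{hotafl}
asserts \eqref{eq:form} with $X$ and $Y$ equal to
\begin{align}
X_0={}&1-\mu\eta I\big(\tau-\eta(\tau-1)\big),\label{eq:X0}\\
Y_0={}&\frac{IV}{C}+(1-\rho)^2\eta^2\tau^2I^2G^2\nonumber\\
&+\big(1+\mu(1-\eta)\big)\eta^2IG^2\,
\frac{\tau(\tau-1)(2\tau-1)}6\nonumber\\
&+\eta^2IG^2(\tau^2+\tau-1)+2\eta I(\tau-1)\Gamma,\label{eq:Y0}
\end{align}
where $\Gamma=F^*-\sum_{m,c}(|\mathcal B_{m,c}|/B)\min F_{m,c}\ge0$. We
call this the \emph{original bound}.\footnote{In \cite{hotafl}, the first
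product and the sum start at $1$. This would give $D(1)\le D(0)$ even for
a noisy run started at $\bt^*$. We treat it as a misprint and start at
$0$, as \cite{journal} does.} In \eqref{eq:Y0} we have only evaluated the
sums over path losses in \cite{hotafl}. The three terms containing $K$
add up to $IV/C$, since $\sum_{m,m'}\beta_{m,c}\beta_{m',c}=S_c^2$. The
coefficient called $A_1$ there equals
$(1-\beta_{m_1,c_1}/\bar\beta_{c_1})(1-\beta_{m_2,c_2}/\bar\beta_{c_2})$,
whose average is $(1-\rho)^2$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:convex} and \ref{as:grad}, for any learning
rates $\eta(t)\ge0$, HOTAFL satisfies $D(t+1)\le X(t)D(t)+Y(t)$, and hence
\eqref{eq:form}, with
\begin{align}
X={}&\max\{0,\,1-2\mu s\},\label{eq:X}\\
Y={}&\frac{IV}{C}+s\eta G^2\big(2\tau-1+2\rho\tau(I-1)\big)\nonumber\\
&+2sG\Big(\frac\delta\mu+\nu\Big),\label{eq:Y}
\end{align}
where $s=\rho\eta\tau I$ and $\nu=\sqrt{(I-1)(1-1/C)V}$.
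\end{theorem}

\begin{IEEEproof}
Translate so that $\bt^*=\bm0$, fix $t$, and write $\bt=\bt_{PS}(t)$. By
Jensen's inequality, the true gradient at each point where a user samples
one has $L^2$ norm at most $G$. All users start at $\bt$, and strong
convexity gives $\mu\|\bt\|\le\|\nabla F(\bt)\|$. Therefore
\begin{equation}\label{eq:start}
\rms{\nabla F_{m,c}(\bt)}\le G,\qquad \mu\rms{\bt}\le G .
\end{equation}
Consider the convex functions
\[
\phi_{m,c}(\bm x)=F_{m,c}(\bm x)-F_{m,c}(\bm0)+\tfrac\mu2\|\bm x\|^2 .
\]
Since $\tilde F(\bt)-\tilde F(\bm0)\ge\frac\mu2\|\bt\|^2-\delta\|\bt\|$,
\eqref{eq:start} gives
\begin{equation}\label{eq:growth}
\frac1C\sum_{m,c}p_{m,c}\,\E\phi_{m,c}(\bt)\ge\mu D(t)-\frac{\delta G}\mu .
\end{equation}
We need one lemma for the channel and one for the users.

\begin{lemma}\label{lem:channel}
We have $\hat\bD_c^i=\rho\sum_mp_{m,c}\bD_{m,c}^i+\bm e_c^i$, where
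$\bm e_1^i,\dots,\bm e_C^i$ are independent and centered given everything
preceding the transmission, and $\frac1C\sum_c\E\|\bm e_c^i\|^2\le V$.
\end{lemma}
\begin{IEEEproof}
The calculation is in Appendix \ref{app:channel}.
\end{IEEEproof}

\begin{lemma}\label{lem:user}
If $\bm r$ is square integrable and determined before local iteration
$i$, then
\begin{align}
&\E\|\bt_{m,c}^{i,\tau}-\bm r\|^2\le\E\|\bt_c^i-\bm r\|^2
-2\eta\tau\,\E\phi_{m,c}(\bt)\nonumber\\
&\qquad+\eta^2\tau G^2(2\tau-1+4\rho\tau i)+2\eta\tau G\rms{\bm r}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\bm x_j=\bt_{m,c}^{i,j}$ and $\phi=\phi_{m,c}$. Strong convexity of
$F_{m,c}$, followed by convexity of $\phi$, gives
\[
\langle\bm x_j,\nabla F_{m,c}(\bm x_j)\rangle\ge\phi(\bm x_j)
\ge\phi(\bt)+\langle\nabla\phi(\bt),\bm x_j-\bt\rangle .
\]
By \eqref{eq:sgd} and Lemma \ref{lem:channel}, $\bm x_j-\bt$ equals
$\sum_{l<i}\bm e_c^l$ minus a nonnegative combination of stochastic
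gradients of total weight $\eta(\rho\tau i+j)$. The errors are centered
given $\bt$, so they contribute nothing to the mean of the last inner
product. Also, $\rms{\nabla\phi(\bt)}\le2G$ by \eqref{eq:start}. Thus, by
Cauchy--Schwarz,
\[
\E\langle\bm x_j,\nabla F_{m,c}(\bm x_j)\rangle
\ge\E\phi(\bt)-2\eta G^2(\rho\tau i+j).
\]
Expanding the square in one SGD step now yields
\begin{align*}
&\E\|\bm x_{j+1}-\bm r\|^2-\E\|\bm x_j-\bm r\|^2\\
&\le-2\eta\,\E\langle\bm x_j-\bm r,\nabla F_{m,c}(\bm x_j)\rangle
+\eta^2G^2\\
&\le-2\eta\,\E\phi(\bt)+\eta^2G^2(4\rho\tau i+4j+1)+2\eta G\rms{\bm r}.
\end{align*}
Sum over $j$, using $\sum_{j<\tau}(4j+1)=\tau(2\tau-1)$.
\end{IEEEproof}

We now replace the accumulated error of each cluster by the average over
the clusters. With $\bar{\bm e}^i=\frac1C\sum_c\bm e_c^i$, set
\[
\bm r_c^i=\sum_{l<i}(\bm e_c^l-\bar{\bm e}^l),\qquad
\Phi_i=\frac1C\sum_c\E\|\bt_c^i-\bm r_c^i\|^2 .
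\]
Then $\Phi_0=D(t)$. Since $\sum_c\bm r_c^I=\bm0$, \eqref{eq:global} and
convexity give $D(t+1)\le\Phi_I$. By Lemma \ref{lem:channel}, distinct
errors are orthogonal in $L^2$, so for $i<I$
\begin{equation}\label{eq:errors}
\E\|\bar{\bm e}^i\|^2\le\frac VC,\quad
\frac1C\sum_c\E\|\bm r_c^i\|^2\le i\Big(1-\frac1C\Big)V .
\end{equation}
In particular, $\frac1C\sum_c\rms{\bm r_c^i}\le\nu$. The local aggregation
reads
\begin{align*}
\bt_c^{i+1}-\bm r_c^{i+1}={}&(1-\rho)(\bt_c^i-\bm r_c^i)\\
&+\rho\sum_mp_{m,c}(\bt_{m,c}^{i,\tau}-\bm r_c^i)+\bar{\bm e}^i .
\end{align*}
This is a convex combination of vectors determined before the
transmission, plus the conditionally centered vector $\bar{\bm e}^i$.
Apply convexity of $\|\cdot\|^2$ and Lemma \ref{lem:user} with
$\bm r=\bm r_c^i$, and average over $c$. By \eqref{eq:growth} and
\eqref{eq:errors},
\begin{align*}
\Phi_{i+1}-\Phi_i\le{}&-2\rho\eta\tau
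\Big(\mu D(t)-\frac{\delta G}\mu-G\nu\Big)\\
&+\rho\eta^2\tau G^2(2\tau-1+4\rho\tau i)+\frac VC .
\end{align*}
Summing over $i<I$ gives $D(t+1)\le(1-2\mu s)D(t)+Y\le XD(t)+Y$. As
$X\ge0$, induction on $t$ gives \eqref{eq:form}.
\end{IEEEproof}

\begin{corollary}\label{cor:original}
Suppose that $\delta=0$ and $0\le\eta(t)\le\min\{1,1/(\mu\tau I)\}$. The
original bound holds, even with its $\Gamma$ term deleted, in each of the
following cases:
\begin{enumerate}
\item[(i)] $I=1$ and $\rho\ge1/2$;
\item[(ii)] $C=1$, $\rho=1$ and $\eta(t)\le1/(2\mu\tau I)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For every integer $\tau\ge1$,
\begin{align*}
&\tfrac16\tau(\tau-1)(2\tau-1)+\tau^2+\tau-1-\tau(2\tau-1)\\
&\qquad=\tfrac16(\tau-1)(\tau-2)(2\tau-3)\ge0 .
\end{align*}
Hence $Y_0$ without its $\Gamma$ term is at least
$Y_1=IV/C+\eta^2IG^2\tau(2\tau-1)$. Also, $X_0\ge1-qI\ge0$, where
$q=\mu\eta\tau$. In case (i), $\nu=0$, so $X\le X_0$ and $Y\le Y_1$. In
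case (ii), a global iteration consists of $I$ global iterations of the
scheme with a single local iteration. Applying Theorem \ref{thm:main} to
each gives $D(t+1)\le(1-2q)^ID(t)+Y_1$. Finally,
$(1-2q)^I\le(1+2qI)^{-1}\le1-qI$ because $qI\le1/2$.
\end{IEEEproof}

Case (i) includes the perfect channel knowledge case of
\cite[Theorem~1]{blind} for datasets of equal size.

\begin{corollary}
The loss gap $\E F(\bt_{PS}(t))-F^*$ is at most $L/2$ times the right side
of \eqref{eq:form}, with $X$ and $Y$ as in Theorem \ref{thm:main}.
\end{corollary}
\begin{IEEEproof}
Smoothness and $\nabla F(\bt^*)=\bm0$ give
$F(\bm x)-F^*\le\frac L2\|\bm x-\bt^*\|^2$.
\end{IEEEproof}

\noindent\textbf{Remark.} The channel term $IV/C$ is exactly that of
\cite{hotafl}. For the receiver used there, with $M\ge3$ and $\eta\le1$,
the whole first line of \eqref{eq:Y} is at most $Y_0$. This follows from
$2\rho^2\le(1-\rho)^2$ and the identity in the proof of Corollary
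\ref{cor:original}. The corrections are then the gain $\rho$ in the
contraction factor, the mismatch $\delta$, and the spread $\nu$ of the
cluster errors. The mismatch disappears if distance is measured to the
minimizer of $\tilde F$, since the proof allows any convex combination of
the local losses in place of $F$.

\section{Counterexamples}\label{sec:counter}
All examples use exact gradients, $\bt^*=\bm0$ and a deterministic start
$\bt=\bt_{PS}(0)$, and violate the original bound at $t=1$. To satisfy
Assumption \ref{as:grad} along an infinite run, one may continue with
$\eta(t)=0$ and $P_t=2^tP_0$.

We begin with two numerical cases. Every user has the loss
$\frac12\|\bm x\|^2$, and $\|\bt\|=1$, $\tau=1$, $\eta=0.1$, $K=100$ and
$\sigma_z=0$. Thus $\mu=L=1$ and $\Gamma=0$.

\emph{Example 1.} Take $M=5$, $C=4$, $I=1$, and the receiver of
\cite{hotafl}, so that $\rho=0.2$ and $G=1$. Lemma \ref{lem:channel} gives
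$\E\bt_{PS}(1)=0.98\,\bt$, so $D(1)\ge0.9604$. The original bound is
$0.9+10^{-6}+0.0064+0.01<0.917$. The faulty step is Lemma~3 of
\cite{hotafl}, which discards a cross term although the aggregation error
is not centered.

\emph{Example 2.} Take $M=C=1$ and $I=10$, so that $\rho=1$. By
\eqref{eq:variance} below, each local iteration multiplies the second
moment of the model by $0.81+10^{-4}$, so $G=1$ is valid. Now
$\E\bt_{PS}(1)=0.9^{10}\bt$ and $D(1)\ge0.9^{20}>0.12$, whereas $X_0=0$
and $Y_0=0.101$. Here Lemma~2 of \cite{hotafl} fails. In particular,
Corollary \ref{cor:original}(ii) does not extend to the full range of
learning rates.

Each of the three corrections reflects a failure that persists at
arbitrarily small learning rates.

\begin{proposition}
Fix the system parameters, with $\sigma_z>0$. In each case below, there is
a starting point for which the original bound fails for all sufficiently
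small $\eta>0$:
\begin{enumerate}
\item[(a)] $\rho<1/2$, and every loss is $\frac12\|\bm x\|^2$;
\item[(b)] $I=\tau=1$, and the losses are any that satisfy Assumption
\ref{as:convex} with $\delta>0$;
\item[(c)] $C\ge2$, $I\ge2$, and all users share a suitable loss
satisfying Assumption \ref{as:convex}.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Write \eqref{eq:receiver} as
$\hat\bD_c^i=\sum_mH_{m,c}^i\bD_{m,c}^i+\bm n_c^i$. The linear map
$H_{m,c}^i$ depends only on the current fading, and its mean is
$\rho p_{m,c}$ times the identity. The vector $\bm n_c^i$ is linear in the
current receiver noise. Both have finite moments, and neither depends on
$\eta$. Put $\bm w_c^i=\sum_{l<i}\bm n_c^l$ and
$\bar{\bm w}=\frac1C\sum_c\bm w_c^I$.

The gradients are Lipschitz, so induction on $i$ and $j$ gives
$\bt_{m,c}^{i,j}=\bt+\bm w_c^i+O(\eta)$ in $L^2$. Hence Assumption
\ref{as:grad} holds with one $G$ for all $\eta\le1$, and, up to
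$O(\eta^2)$ in $L^2$, $\bt_{PS}(1)$ equals
\[
\bt+\bar{\bm w}-\frac{\eta\tau}C\sum_{i,m,c}
H_{m,c}^i\nabla F_{m,c}(\bt+\bm w_c^i).
\]
Take the mean square. In the inner product with the summand $(i,m,c)$,
only the part $\bm w_c^i/C$ of $\bar{\bm w}$ contributes, because the rest
is linear in centered receiver noise that is independent of the fading and
of that summand. Therefore
\begin{align*}
D(1)&=\|\bt\|^2+\E\|\bar{\bm w}\|^2-\eta\tau IR+O(\eta^2),\\
R&=\frac{2\rho}{IC}\sum_{i,m,c}p_{m,c}\,
\E\Big\langle\bt+\frac{\bm w_c^i}C,
\nabla F_{m,c}(\bt+\bm w_c^i)\Big\rangle .
\end{align*}
By \eqref{eq:variance}, $\E\|\bar{\bm w}\|^2$ is the value of $IV/C$ at
$\eta=0$. In all three cases $(\tau-1)\Gamma=0$, so the original bound is
\[
\|\bt\|^2+\E\|\bar{\bm w}\|^2-\eta\tau I\mu\|\bt\|^2+O(\eta^2).
\]
It suffices to arrange $R<\mu\|\bt\|^2$.

In case (a), $\mu=1$ and $R=2\rho\|\bt\|^2+\text{const}$, so any large
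$\bt$ works. In case (b), let $\bt$ minimize $\tilde F$. Then
$\bt\ne\bm0$ and $R=0$.

In case (c), let $\omega$ be the first real coordinate of $\bm w_c^i$ for
a uniformly random pair $(i,c)$ with $0\le i<I$. It is symmetric and has
finite moments, and it is not identically zero because $I\ge2$. By
Fubini's theorem and $C\ge2$,
\begin{align*}
&\int_0^\infty\alpha\,
\E\big[(\omega/C-\alpha)\mathbf 1_{\{\omega>\alpha\}}\big]\,d\alpha\\
&\qquad=\Big(\frac1{2C}-\frac13\Big)\E\big[\max\{\omega,0\}^3\big]<0 .
\end{align*}
Fix $\alpha>0$ at which the integrand is negative, and let
$\psi(v)=\min\{1,\max\{0,v/\epsilon\}\}$. By dominated convergence,
$\kappa=\E[(\omega/C-\alpha)\psi(\omega-\alpha)]$ is negative for a
sufficiently small $\epsilon>0$. Give every user the loss
\[
\tfrac12\|\bm x\|^2+\lambda\int_0^{x_1}\psi(v)\,dv,\qquad\lambda>0 .
\]
It has minimizer $\bm0$, $\mu=1$ and $L=1+\lambda/\epsilon$. For
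$\bt=(-\alpha,0,\dots,0)$, we get $R=R_0+2\rho\lambda\kappa$ with $R_0$
independent of $\lambda$. Thus $R<0$ for large $\lambda$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
A direct argument bounds the error of HOTAFL for all cluster sizes, path
losses, iteration counts and learning rates. The bound keeps the form and
the channel term of \cite[Theorem~1]{hotafl}. It does not keep all of its
constants, since that statement is false in general. The original
constants are recovered in the two cases of Corollary \ref{cor:original}.
We have not classified every other parameter choice for which they happen
to be valid.

\appendices
\section{Proof of Lemma \ref{lem:channel}}\label{app:channel}
If $(U,W)$ is a circularly symmetric complex Gaussian pair with
$\E|U|^2>0$, then
\begin{equation}\label{eq:gauss}
\E\big|U^*W-\E[U^*W]\big|^2=\E|U|^2\,\E|W|^2 .
\end{equation}
Indeed, write $W=aU+W'$ with $W'$ centered and independent of $U$. The
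centered product is the sum of the orthogonal terms $a(|U|^2-\E|U|^2)$ and
$U^*W'$. Since $|U|^2$ is exponential, their second moments are
$|a|^2(\E|U|^2)^2$ and $\E|U|^2\,\E|W'|^2$, which add up to
\eqref{eq:gauss}.

Condition on everything preceding the transmission. Fix a cluster and one
complex coordinate, and let $d_m$ be that coordinate of $\bD_{m,c}^i$. By
\eqref{eq:receiver}, the same coordinate of $\hat\bD_c^i$ is the average
of $K$ independent copies of $\rho\,U^*W/(\sigma_h^2S_c)$, where
\[
U=\sum_mh_m,\qquad W=\sum_mh_md_m+z/P_t .
\]
Its mean is $\rho\sum_mp_{m,c}d_m$. By \eqref{eq:gauss}, its variance is
\begin{equation}\label{eq:variance}
\frac{\rho^2}K\Big(\sum_mp_{m,c}|d_m|^2
+\frac{\sigma_z^2}{P_t^2\sigma_h^2S_c}\Big).
\end{equation}
Sum over the $N$ coordinates, take expectations using
$\rms{\bD_{m,c}^i}\le\eta\tau G$, and average over $c$ to obtain the bound
$V$. Conditional independence holds because different clusters have
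independent fading and noise. \hfill$\blacksquare$

\end{document}
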